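# A Square-Root Barrier for Non-Negative Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the independence assumption in noiseless linear non-negative ICA can be weakened, whatever method of separation is used. Suppose that the $n$ sources are non-negative and well-grounded, with finite non-zero variance, but only $k$-wise independent. We show that the least $k$ that guarantees identifiability is $(1+o(1))\sqrt n$, and that for almost all $n$ it lies between $\lfloor\sqrt n\rfloor$ and $\lfloor\sqrt n\rfloor+2$. For the lower bound we construct bounded sources whose entire joint distribution is unchanged by an orthonormal matrix that mixes them. If the peak of each source is at least $R$ times its mean, for a fixed prime power $R\ge2$, the threshold becomes $(1+o(1))\sqrt{n/(R-1)}$, and Plumbley's non-negativity test attains it. For $2\le k\le\frac18\sqrt{n/\log n}$, a single distribution can have $e^{\Omega(n/k)}$ valid separations, no two of which share a source.

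**Index Terms**

Independent component analysis, non-negative sources, limited independence, identifiability, lower bounds.

## I. INTRODUCTION

Plumbley [1] showed that independent, non-negative, well-grounded sources can be recovered from a linear mixture by whitening the data and rotating it until every output is non-negative. His proof controls many sources at once, and so uses their mutual independence. Here we determine how much independence the problem needs.

If we assume only that every $k$ of the $n$ sources are independent, the worst-case threshold is asymptotically $k=\sqrt n$. Below it, we construct sources for which two essentially different mixing matrices give exactly the same distribution of observations. No method can tell these matrices apart, even with unlimited data and knowledge of the joint distribution of the sources. We also find how the threshold falls as the peak-to-mean ratio of the sources rises.

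Earlier work on dependent sources gives conditions on their support [2]–[4], or results for sufficiently general moments and cumulants [5], [6]. To our knowledge, it contains no lower bound on $k$ for non-negative sources that grows with $n$ and applies to every method.

## II. PROBLEM STATEMENT

We observe $\mathbf z=\mathbf A\mathbf s$, where $\mathbf s=[s_1,\dots,s_n]^T$, $n\ge3$, and $\mathbf A$ has full column rank. As in [1], the sources are scaled to unit variance. A non-negative source is *well-grounded* if $\Pr(s<\delta)>0$ for all $\delta>0$. Its *peak-to-mean ratio* is $(\operatorname{ess\,sup}s)/\bar s$, where $\bar s=Es$. This ratio may be infinite.

For $2\le k\le n$ and $R\ge1$, let $\mathcal S(n,k,R)$ be the class of source vectors such that

- every source is non-negative and well-grounded, with unit variance and peak-to-mean ratio at least $R$;
- every $k$ of the sources are independent.

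Taking $R=1$ places no restriction on the peaks.

We call the class *identifiable* if the distribution of $\mathbf z$ always determines $\mathbf A$ up to the order of its columns. Since $k\ge2$, the covariance of $\mathbf z$ is $\mathbf A\mathbf A^T$, so any competing matrix has the form $\mathbf A\mathbf U^T$ with $\mathbf U$ orthonormal. Identifiability is therefore equivalent to

$$\mathbf s,\ \mathbf U\mathbf s\in\mathcal S(n,k,R),\quad \mathbf U\mathbf U^T=\mathbf I\quad\Longrightarrow\quad \mathbf U\text{ is a permutation matrix}.$$

This holds for $k=n$ by [1, Theorem 1]. Let $k_R(n)$ be the least $k\ge2$ for which it holds. Our task is to find $k_R(n)$.

A small example shows what can go wrong. Let $\mathbf s$ be uniform on the eight vectors in $\{0,2\}^4$ with an even number of non-zero entries. These sources are 3-wise independent, and $\mathbf U=\frac12\mathbf 1\mathbf 1^T-\mathbf I$ permutes the eight vectors. Hence $k_1(4)=4$. For large $k$, the difficulty is to obtain exact independence in two bases at once while keeping the support bounded below.

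Write $t^\pm=\max(\pm t,0)$, and let $|\mathbf x|$ be the Euclidean norm. Given $\rho\ge1$, put

$$\Phi_k(\mathbf v)=\max_{|S|=k}\ \sum_{i\in S}(v_i^++\rho v_i^-).$$

For a matrix, $\Phi_k$ denotes the maximum over its rows. Whenever $R\ge2$ is given, we take $\rho=R-1$.

## III. MAIN THEOREM

### A. Preliminary results

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\|\cdot\|_2$ be the norm of $L^2=L^2(\gamma)$. Relations between functions are understood almost everywhere. For a matrix $\mathbf B$ of spectral norm $\|\mathbf B\|\le1$, define the Mehler operator [7]

$$\Gamma(\mathbf B)g(\mathbf x)=E\,g\big(\mathbf B\mathbf x+(\mathbf I-\mathbf B\mathbf B^T)^{1/2}\boldsymbol\xi\big),\qquad\boldsymbol\xi\sim\gamma .$$

Then $\Gamma(\mathbf B)\Gamma(\mathbf B')=\Gamma(\mathbf B'\mathbf B)$. If $\pi$ is an orthogonal projection, $\Gamma(\pi)$ is conditional expectation given $\pi\mathbf x$.

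Let $\Pi$ be the orthogonal projection of $L^2$ onto the polynomials of degree at most $D$. It commutes with $\Gamma(\mathbf B)$, and

$$\|\Gamma(\mathbf B)(1-\Pi)g\|_2\le\|\mathbf B\|^{D+1}\|g\|_2. \tag{1}$$

Indeed, the singular value decomposition reduces both claims to the case $\mathbf B=\operatorname{diag}(b_i)$. There $\Gamma(\mathbf B)$ multiplies the Hermite polynomial of multi-degree $\nu$ by $\prod b_i^{\nu_i}$.

If $\|\mathbf B\|<1$ we also have

$$|\Gamma(\mathbf B)g(\mathbf x)|\le(1-\|\mathbf B\|^4)^{-n/4}\,e^{|\mathbf B\mathbf x|^2/2}\,\|g\|_2. \tag{2}$$

This follows from Cauchy–Schwarz, because the density of $N(t,1-b^2)$ with respect to $N(0,1)$ has squared $L^2$ norm $(1-b^4)^{-1/2}e^{t^2/(1+b^2)}$.

Now fix orthonormal matrices $\mathbf W_1,\dots,\mathbf W_M$, with $M\ge2$, such that

$$\theta:=\max_{a\ne b}\Phi_k(\mathbf W_b\mathbf W_a^T)<1. \tag{3}$$

Write $\mathbf x^a=\mathbf W_a\mathbf x$. For $|S|\le k$, including $S=\emptyset$, let $\pi_{a,S}$ project onto the span of the rows of $\mathbf W_a$ indexed by $S$. Put $E_{a,S}=\Gamma(\pi_{a,S})$ and

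$$P_a=\sum_{|S'|\le k}\ \sum_{S\subseteq S'}(-1)^{|S'\setminus S|}E_{a,S}.$$

Let $\Lambda$ be the number of terms in this double sum. The operator $P_a$ retains the components of order at most $k$ in the Hoeffding decomposition [8] with respect to the coordinates $\mathbf x^a$. It is thus an orthogonal projection, it commutes with $\Pi$, and $E_{a,S}P_a=E_{a,S}$.

For $a\ne b$, consider a submatrix of $\mathbf W_b\mathbf W_a^T$ with at most $k$ rows and at most $k$ columns. By (3), its absolute row and column sums are at most $\theta$, and so its spectral norm is at most $\theta$. Hence $\|\pi_{a,S}\pi_{b,S'}\|\le\theta$. It follows that, if consecutive indices $a_i$ are distinct,

$$P_{a_0}P_{a_1}\cdots P_{a_r}\ \text{ is a sum of }\Lambda^{r+1}\text{ operators }\pm\Gamma(\mathbf B)\text{ with }\|\mathbf B\|\le\theta^r. \tag{4}$$

We fix $D\ge2$ so large that $M\Lambda^2\theta^{D+1}\le\frac12$.

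The first lemma says that marginals in the different bases can be prescribed simultaneously, with pointwise control, once finitely many moments agree.

**Lemma 1:** For each $\delta>0$ there is a constant $C$ with the following property. Suppose that $F_1,\dots,F_M\in L^2$ satisfy $\Pi F_1=\dots=\Pi F_M$, and that $|E_{a,S}F_a|\le\epsilon$ for all $a$ and all $|S|\le k$. Then there is an $f\in L^2$ with

$$E_{a,S}f=E_{a,S}F_a\ \text{ for all }a\text{ and }|S|\le k,\qquad |f(\mathbf x)|\le C\epsilon\, e^{\delta|\mathbf x|^2}.$$

*Proof:* Constants below do not depend on the $F_a$ or on $\epsilon$. It suffices to obtain $P_af=P_aF_a$ for each $a$. Note that $|P_aF_a|\le\Lambda\epsilon$.

We treat low degrees first. The equations $P_af_0=\Pi P_aF_a$, $1\le a\le M$, form a finite-dimensional linear system for a polynomial $f_0$ of degree at most $D$. The common polynomial $\Pi F_a$ solves it. The solution of least norm therefore has $\|f_0\|_2\le C\epsilon$, and so $|f_0(\mathbf x)|\le C\epsilon(1+|\mathbf x|)^D$.

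For high degrees, put $G_a=(1-\Pi)P_aF_a$. Then $\|G_a\|_2\le\Lambda\epsilon$ and $|G_a(\mathbf x)|\le C\epsilon(1+|\mathbf x|)^D$. Consider the space of tuples $g=(g_a)$ with $g_a\in(1-\Pi)P_aL^2$, normed by $\max_a\|g_a\|_2$. On this space define

$$(Tg)_a=\sum_{b\ne a}P_ag_b .$$

Since $P_ag_b=P_aP_b(1-\Pi)g_b$, (1) and (4) give $\|T\|\le M\Lambda^2\theta^{D+1}\le\frac12$. Hence $g+Tg=G$ has a solution of norm at most $2\Lambda\epsilon$. The function $f=f_0+\sum_bg_b$ then satisfies

$$P_af=P_af_0+g_a+(Tg)_a=P_aF_a.$$

To bound $g$ pointwise, choose $r\ge1$ with $\theta^{2r}\le2\delta$, and write

$$g=\sum_{j<r}(-T)^jG+(-T)^rg.$$

Each $E_{a,S}$ maps a function bounded by $(1+|\mathbf x|)^D$ to one bounded by a constant times $(1+|\mathbf x|)^D$. So the components of the first sum are bounded by $C\epsilon(1+|\mathbf x|)^D$.

Each component of $T^rg$ is a sum of at most $M^r$ terms $P_{a_0}\cdots P_{a_r}g_{a_r}$ with consecutive indices distinct. By (2) and (4), it is bounded by $C\epsilon\exp(\theta^{2r}|\mathbf x|^2/2)\le C\epsilon e^{\delta|\mathbf x|^2}$. ∎

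### B. The construction

**Theorem 1:** Let $R\ge2$ and $2\le k\le n$. Suppose that the orthonormal matrices $\mathbf W_1,\dots,\mathbf W_M$ satisfy (3) with $\rho=R-1$, and that $\mathbf W_a\mathbf 1=\mathbf 1$ for all $a$. Then for every sufficiently large $L$ there is a random vector $\mathbf s$ such that

$$\mathbf W_a\mathbf s\in\mathcal S(n,k,R)\qquad\text{for all }a.$$

All $Mn$ components of these vectors have the same pdf. It has mean $L$, vanishes outside $[0,RL]$, and is bounded away from zero on $[0,RL]$.

If $M=2$, $\mathbf W_1=\mathbf I$ and $\mathbf W_2=\mathbf U$ is symmetric, we can also arrange that $\mathbf U\mathbf s$ and $\mathbf s$ have the same joint distribution.

*Proof:* We truncate a Gaussian in all the bases at once, and then correct its marginals exactly. Put

$$I_L=[-L,\rho L],\qquad K=\{\mathbf x: x_i^a\in I_L\text{ for all }a,i\},\qquad Z_{a,S}=\{\mathbf x:x_i^a\in I_L\text{ for }i\in S\}.$$

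Let $c=(1-\theta)^2/4$, so that $0<c<\frac14$. Constants $C$ below do not depend on $L$. Since $K\subseteq Z_{a,S}$, applying $E_{a,S}$ to a function that vanishes outside $K$ gives one that vanishes outside $Z_{a,S}$.

*Step 1: truncation has little effect on any $k$ coordinates.* Under $\gamma$, condition on values $x_i^a\in I_L$ for $i\in S$. Each of the remaining coordinates, in any of the bases, is Gaussian with variance at most 1. Its mean is zero if it belongs to basis $a$. Otherwise its mean is $\sum_{i\in S}u_ix_i^a$, where $\mathbf u$ is a row of some $\mathbf W_b\mathbf W_a^T$. By (3) and $\rho\ge1$,

$$-\theta L\le-L\sum_{i\in S}(u_i^++\rho u_i^-)\le\sum_{i\in S}u_ix_i^a\le L\sum_{i\in S}(\rho u_i^++u_i^-)\le\theta\rho L.$$

Every such mean is thus at least $(1-\theta)L$ from both ends of $I_L$. The Gaussian tail bound gives

$$E_{a,S}1_{K^c}\le2Mn\,e^{-2cL^2}\qquad\text{on }Z_{a,S}. \tag{5}$$

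*Step 2: choice of the source pdf.* Let $H_0=1,H_1,\dots,H_D$ be the orthonormal Hermite polynomials for the one-dimensional Gaussian measure $\gamma_1$. The matrix $\big[\int_{I_L}H_iH_j\,d\gamma_1\big]$ differs from the identity by $O(e^{-L^2/4})$. For large $L$ we can therefore solve

$$\sum_j\alpha_j\int_{I_L}H_iH_j\,d\gamma_1=\begin{cases}1,&i=0,\\0,&1\le i\le D,\end{cases}$$

and the solution is $\boldsymbol\alpha=(1,0,\dots,0)+O(e^{-L^2/4})$. Put $h=1_{I_L}\sum_j\alpha_jH_j$. On $I_L$ we have

$$|h-1|\le CL^De^{-L^2/4}\le Ce^{-cL^2}. \tag{6}$$

So for large $L$, $h\,d\gamma_1$ is a probability measure with support $I_L$, and its first $D$ moments are those of $\gamma_1$. In particular it has mean 0 and variance 1.

Put $\Psi_a(\mathbf x)=\prod_{i=1}^nh(x_i^a)$. The moments of $\Psi_a\,d\gamma$ up to degree $D$ are those of $\gamma$, so

$$\Pi\Psi_a=1,\qquad E_{a,S}\Psi_a=\prod_{i\in S}h(x_i^a). \tag{7}$$

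*Step 3: correction of the marginals.* For a bounded function $p$ vanishing outside $K$, define its defect

$$\Delta(p)=\max_{a,\,|S|\le k}\|E_{a,S}(\Psi_a-p)\|_\infty .$$

The function inside the norm vanishes outside $Z_{a,S}$. By (5)–(7), $\Delta(1_K)\le Ce^{-cL^2}$.

Given such a $p$, put $F_a=\Psi_a-p$. By (7), $\Pi F_a=1-\Pi p$ does not depend on $a$. Apply Lemma 1 with $\epsilon=\Delta(p)$ and $\delta=c/(2n\rho^2)$, and put $p'=p+1_Kf$. Since $|\mathbf x|^2\le n\rho^2L^2$ on $K$,

$$\|p'-p\|_\infty\le Ce^{cL^2/2}\Delta(p). \tag{8}$$

The new error is

$$E_{a,S}(\Psi_a-p')=E_{a,S}(1_{K^c}f),$$

and the left side vanishes outside $Z_{a,S}$. On $Z_{a,S}$ we have $|\pi_{a,S}\mathbf x|^2\le n\rho^2L^2$. Since $\delta<\frac14$, it follows that there

$$E_{a,S}(f^2)\le C\Delta(p)^2e^{2\delta|\pi_{a,S}\mathbf x|^2}\le C\Delta(p)^2e^{cL^2}.$$

Conditional Cauchy–Schwarz and (5) now give, for large $L$,

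$$\Delta(p')\le Ce^{-cL^2/2}\Delta(p)\le\tfrac12\Delta(p). \tag{9}$$

*Step 4: the limit.* Start from $1_K$ and repeat Step 3. By (8) and (9), the iterates converge uniformly to a function $p$ that vanishes outside $K$ and satisfies

$$\Delta(p)=0,\qquad\|p-1_K\|_\infty\le Ce^{-cL^2/2}<1.$$

Thus $p\ge0$, and the case $S=\emptyset$ gives $\int p\,d\gamma=1$. Let $\mathbf x$ have distribution $p\,d\gamma$. By (7), any $k$ components of $\mathbf W_a\mathbf x$ are independent, each with distribution $h\,d\gamma_1$.

Set $\mathbf s=\mathbf x+L\mathbf 1$. Then $\mathbf W_a\mathbf s=\mathbf W_a\mathbf x+L\mathbf 1$, and the components of these vectors have all the stated properties.

Finally, if $\mathbf U$ is symmetric then $\mathbf U^2=\mathbf I$. The distributions of $\mathbf s$ and $\mathbf U\mathbf s$ have the same $k$-dimensional marginals. Their equal mixture keeps these marginals and is invariant under $\mathbf U$. ∎

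To apply Theorem 1 we need matrices with small entries. Part (i) below is a variant of Paley's construction [9], and the block pattern in (iii) follows Wallis [10].

**Lemma 2:** In each of the following cases there is a real symmetric orthonormal matrix $\mathbf U$ of order $n$, with $\mathbf U\mathbf 1=\mathbf 1$, whose entries all satisfy $u^++\rho u^-\le\beta$.

(i) $R=2$, $n$ is an odd prime power, and $\beta=n^{-1/2}+n^{-1}$.

(ii) $R$ is a prime power, $n=1+R+\dots+R^d$ with $d\ge2$, and $\beta=\rho/(\sqrt{\rho n+1}-1)$.

(iii) $R$ is a prime power and $n=rR^{d+1}q$, where $r=1+R+\dots+R^d$, $d\ge2$, and $q\equiv1\pmod R$ is prime. Here $\beta=(1+O(r^{-1/2}+q^{-1/2}))\sqrt{\rho/n}$, with implied constant depending only on $R$.

*Proof:* (i) Let $\chi$ be a non-trivial multiplicative character of $\mathbb F_q$, with $\chi(0)=0$. The matrix $\mathbf X=[\chi(x+y)]_{x,y\in\mathbb F_q}$ satisfies $\mathbf X\mathbf 1=\mathbf 0$ and $\mathbf X\mathbf X^*=q\mathbf I-\mathbf 1\mathbf 1^T$. Hence

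$$\mathbf C_\chi=q^{-1/2}\mathbf X+q^{-1}\mathbf 1\mathbf 1^T$$

is symmetric and unitary, and fixes $\mathbf 1$. Take $q=n$ and let $\chi$ be the quadratic character.

(ii) Index rows and columns by the one-dimensional subspaces of $\mathbb F_R^{d+1}$. Let $N_{xy}=1$ if $x\cdot y=0$, and $N_{xy}=0$ otherwise. Each row of $\mathbf N$ contains $\kappa=(R^d-1)/\rho$ ones, and $\mathbf N^2-R^{d-1}\mathbf I$ is a multiple of $\mathbf 1\mathbf 1^T$. With $\tau=R^{(d+1)/2}=\sqrt{\rho n+1}$, put

$$\mathbf U=\frac R\tau\Big(\mathbf N-\frac\kappa n\mathbf 1\mathbf 1^T\Big)+\frac1n\mathbf 1\mathbf 1^T .$$

This matrix is symmetric, fixes $\mathbf 1$, and squares to $\mathbf I$. Its entries take the two values

$$\frac{\rho}{\tau-1}\qquad\text{and}\qquad-\frac{\tau-R}{\tau(\tau-1)},$$

which gives the bound.

(iii) Put $V=R^{d+1}=\rho r+1$ and $\omega=e^{2\pi i/R}$. Take $r$ pairwise non-proportional non-zero linear forms on $\mathbb F_R^{d+1}$. Compose each with a fixed bijection $\mathbb F_R\to\mathbb Z/R\mathbb Z$, and call the results $\psi_1,\dots,\psi_r$.

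At a uniformly random point, the $\psi_a$ are uniform and pairwise independent. So the functions $\phi_{a,j}=\omega^{j\psi_a}$, for $1\le a\le r$ and $1\le j\le\rho$, together with the constant function, form an orthogonal basis of $\mathbb C^V$.

Let $\chi$ be a character of $\mathbb F_q^\times$ of order $R$. Let $\mathbf F$ be the matrix of order $r$ from (ii), and $\mathbf G$ the matrix of order $q$ from (i). Index $\mathbf U$ by triples in $\{1,\dots,r\}\times\mathbb F_R^{d+1}\times\mathbb F_q$, with entries

$$u_{(a,\xi,x),(b,\eta,y)}=\frac1V\Big[\sum_{j=1}^{\rho}\omega^{j(\psi_a(\eta)+\psi_b(\xi))}\,(\mathbf C_{\chi^j})_{xy}+F_{ab}G_{xy}\Big].$$

This matrix is symmetric. For every $\mathbf w\in\mathbb C^q$ it acts by

$$\mathbf e_b\otimes\overline{\phi_{a,j}}\otimes\mathbf w\mapsto\mathbf e_a\otimes\phi_{b,j}\otimes\mathbf C_{\chi^j}\mathbf w,\qquad \mathbf e_b\otimes\mathbf 1\otimes\mathbf w\mapsto\mathbf F\mathbf e_b\otimes\mathbf 1\otimes\mathbf G\mathbf w.$$

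It is therefore unitary and fixes $\mathbf 1$.

For any $R$th root of unity $\zeta$, the sum $\sum_{j=1}^\rho\zeta^j$ equals $\rho$ or $-1$. So each entry is real, and has the form

$$\frac{\sigma+O(r^{-1/2}+q^{-1/2})}{V\sqrt q},\qquad\sigma\in\{\rho,-1,0\}.$$

The bound follows because $V^2q\ge\rho n$. ∎

### C. The converse

**Lemma 3:** Let $\rho\ge1$, $2\le m\le n$ and $n<m+\rho m(m-1)$. Suppose that $\mathbf v\in\mathbb R^n$ satisfies $\Phi_m(\mathbf v)\le b$. If $\rho>1$, suppose also that $\sum_iv_i\le b$. Then $|\mathbf v|\le b$, with equality only if $\mathbf v$ has at most one non-zero entry.

*Proof:* The case $b=0$ is trivial, so take $b=1$. Order the coordinates so that $w_i=v_i^++\rho v_i^-$ is non-increasing, and put $t=w_m\le1/m$. If $t=0$, then $\sum|v_i|\le1$ and the claim follows.

Suppose that $t>0$, and put $g(v)=(v-t)(v+t/\rho)$. For $i>m$ we have $g(v_i)\le0$. For $i\le m$, checking both signs of $v_i$ gives $g(v_i)\le(w_i-t)(w_i+t/\rho)$. The numbers $w_i-t$ for $i\le m$ are non-negative, with sum at most $1-mt$. Therefore

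$$\begin{aligned}|\mathbf v|^2&=\sum_ig(v_i)+t(1-1/\rho)\sum_iv_i+nt^2/\rho\\&\le(1-mt)(1-mt+t+t/\rho)+t(1-1/\rho)+nt^2/\rho\\&=1-2(m-1)t+\big[m(m-1)+(n-m)/\rho\big]t^2\\&<1-2(m-1)t(1-mt)\ \le\ 1 .\end{aligned}$$

This proves the lemma. ∎

For a random variable $y$, let $\operatorname{gap}(y)=\min(\bar y-\operatorname{ess\,inf}y,\ \operatorname{ess\,sup}y-\bar y)$. This is the distance from its mean to the nearer end of its range.

**Theorem 2:** Let $3\le k\le n$ and $m=k-1$. Let $\mathbf s$ have $k$-wise independent, non-negative components of unit variance, and let $\mathbf y=\mathbf U\mathbf s$ with $\mathbf U$ orthonormal.

(i) If $n<m^2$, then $\sum_j\operatorname{gap}(y_j)^2\ge\sum_i\operatorname{gap}(s_i)^2$, with equality if and only if $\mathbf U$ is a signed permutation matrix.

(ii) If $\mathbf s\in\mathcal S(n,k,R)$ with $R\ge2$, and $n<m+(R-1)m(m-1)$, then $\mathbf y$ is non-negative with probability 1 if and only if $\mathbf U$ is a permutation matrix.

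*Proof:* For $|S|=m$, each source outside $S$ is independent of $\mathbf s_S$. Hence

$$E(y_j-\bar y_j\mid\mathbf s_S)=\sum_{i\in S}u_{ji}(s_i-\bar s_i). \tag{10}$$

The left side lies between the essential infimum and supremum of $y_j-\bar y_j$. The terms on the right are independent, so they can approach either end of their ranges simultaneously.

(i) Each $\operatorname{gap}(s_i)$ is positive and finite. Fix $j$ and put $v_i=u_{ji}\operatorname{gap}(s_i)$. By (10), $\operatorname{gap}(y_j)\ge\Phi_m(\mathbf v)$ with $\rho=1$. Lemma 3 gives

$$\operatorname{gap}(y_j)^2\ge\sum_iu_{ji}^2\operatorname{gap}(s_i)^2,$$

and the inequality is strict unless row $j$ has only one non-zero entry. Now sum over $j$. Equality clearly holds for a signed permutation.

(ii) Suppose that $\mathbf y$ is non-negative. Each $s_i-\bar s_i$ has essential infimum $-\bar s_i<0$ and essential supremum at least $\rho\bar s_i$. Fix $j$ and put $v_i=u_{ji}\bar s_i$. Then $\sum_iv_i=\bar y_j$, and (10) gives $\Phi_m(\mathbf v)\le\bar y_j$. By Lemma 3,

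$$\sum_iu_{ji}^2\bar s_i^2\le\bar y_j^2.$$

Summed over $j$, both sides equal $|\bar{\mathbf s}|^2$, so equality holds for every $j$. Each row of $\mathbf U$ therefore has one non-zero entry, and this entry is positive because $\mathbf y$ is non-negative. The converse is immediate. ∎

### D. The threshold

**Corollary 1:**

(a) For $1\le R\le2$,

$$\sqrt n-O(n^{1/40})\le k_R(n)\le\lfloor\sqrt n\rfloor+2 .$$

Moreover $k_R(n)\ge\lfloor\sqrt n\rfloor$ whenever $[\lfloor\sqrt n\rfloor^2,n]$ contains an odd prime power. This is so for all $n$ outside a set of density zero.

(b) For every real $R\ge2$, we have $k_R(n)<\sqrt{n/(R-1)}+3$. If $R$ is a fixed prime power, then

$$k_R(n)=(1+o(1))\sqrt{n/(R-1)}\qquad(n\to\infty).$$

If also $n=1+R+\dots+R^d$ with $d\ge2$, then $k_R(n)>\sqrt{n/(R-1)}-1$.

The lower bounds are witnessed by bounded sources $\mathbf s$ and a non-permutation matrix $\mathbf U$ for which $\mathbf U\mathbf s$ and $\mathbf s$ have the same distribution.

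*Proof:* For the upper bound in (a), take $k=\lfloor\sqrt n\rfloor+2$. If both $\mathbf s$ and $\mathbf U\mathbf s$ are in the class, Theorem 2(i) applies in both directions, so $\mathbf U$ is a signed permutation. Non-negativity excludes minus signs.

For the upper bound in (b), apply Theorem 2(ii) with $k=\lceil\sqrt{n/\rho}\,\rceil+2$. If this value exceeds $n$, the bound is trivial.

For the lower bounds, suppose that Lemma 2 supplies $\mathbf U$ of order $n'\le n$. Its rows sum to 1, so $1/\beta\le n'$. For each integer $2\le k<1/\beta$ we have $\Phi_k(\mathbf U)<1$. Thus $\mathbf U$ is not a permutation, and Theorem 1 gives $n'$ sources whose joint distribution is invariant under $\mathbf U$. Append $n-n'$ further independent sources with the same pdf, and replace $\mathbf U$ by $\mathbf U\oplus\mathbf I$. This proves

$$k_R(n)\ge1/\beta. \tag{11}$$

For $R\le2$ we have $\mathcal S(n,k,2)\subseteq\mathcal S(n,k,R)$. So Lemma 2(i) and (11) give $k_R(n)>\sqrt q-1$ for every odd prime power $q\le n$. For large $n$, the interval $[n-n^{0.525},n]$ contains a prime [11], which gives the general lower bound in (a).

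For almost all integers $N$, the interval $[N,N+N^{1/5}]$ contains a prime [12]. Take $N=n-\lceil n^{1/5}\rceil$, which is at least $\lfloor\sqrt n\rfloor^2$ for almost all $n$. This completes (a).

In (b), the last claim follows from Lemma 2(ii) and (11). For the asymptotic claim, fix $d$ in Lemma 2(iii), and take the largest prime $q\equiv1\pmod R$ with $rR^{d+1}q\le n$. The prime number theorem for arithmetic progressions gives $n'/n\to1$. By (11),

$$\liminf_{n\to\infty}\frac{k_R(n)}{\sqrt{n/\rho}}\ge1-O(r^{-1/2}).$$

Now let $d\to\infty$. ∎

Slightly further below the threshold, the number of solutions can be very large.

**Corollary 2:** Let $2\le k\le\frac18\sqrt{n/\log n}$ and $M=\lfloor e^{n/(32k)}\rfloor$. There are a bounded random vector $\mathbf s$ and orthonormal matrices $\mathbf W_1,\dots,\mathbf W_M$ such that every $\mathbf W_a\mathbf s$ belongs to $\mathcal S(n,k,2)$, and no two of these vectors have a component in common.

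*Proof:* Choose the $\mathbf W_a$ independently and uniformly among the orthonormal matrices fixing $\mathbf 1$. For $a\ne b$, a row of $\mathbf W_b\mathbf W_a^T$ has the form $\mathbf 1/n+\sqrt{1-1/n}\,\boldsymbol\xi$, with $\boldsymbol\xi$ uniform on the unit sphere of $\mathbf 1^\perp$.

A spherical cap $\{\xi_1\ge t\}$ in $\mathbb R^{n-1}$ has measure at most $e^{-(n-1)t^2/2}$ [13, Lemma 2.2]. So if $\boldsymbol\sigma$ has $k$ entries $\pm1$ and all others zero,

$$\Pr(\boldsymbol\sigma^T\boldsymbol\xi\ge\tfrac12)\le e^{-(n-1)/(8k)}.$$

There are at most $M^2n(2n)^k$ choices of $a$, $b$, the row and $\boldsymbol\sigma$. The logarithm of this number is at most

$$\frac n{16k}+\frac52k\log n<\frac{7n}{64k}\le\frac{n-1}{8k},$$

where we used that the hypothesis forces $n\ge8$. With positive probability, therefore, (3) holds for $\rho=1$ with $\theta\le\frac12+k/n<1$.

Apply Theorem 1. The correlations between components of $\mathbf W_a\mathbf s$ and $\mathbf W_b\mathbf s$ are the entries of $\mathbf W_b\mathbf W_a^T$. These have modulus less than 1, so no component is shared. ∎

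## IV. DISCUSSION

Corollary 1 limits how far the independence assumption of [1] can be relaxed. When the bound $R\ge2$ on the peak-to-mean ratio is a prime power, Plumbley's test is asymptotically optimal among all methods in the order of independence it needs. For any other fixed $R>2$, Bertrand's postulate gives a prime $R'\ge R$ with $R'-1\le2(R-1)$, so the test is asymptotically within a factor $\sqrt2$ of optimal. For $R<2$, our upper bound uses the cost in Theorem 2(i) instead. That cost does not need well-grounded sources, which bears on the question in [1] about assuming only a bounded minimum.

The closest earlier results on the positive side are the "sufficiently scattered" conditions for non-negative and bounded sources [2], [3], and the range condition of Dorrell *et al.* [4]. The row inequality in the proof of Theorem 2(i) is essentially the condition of [4, Theorem 2.1] for uncorrelated sources. Theorem 2 should be read as a calculation of when limited independence forces conditions of this kind.

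The failure of such a condition says only that a particular criterion may choose the wrong outputs. Those outputs might still be rejected by testing their independence or their pdfs. Theorem 1, our main contribution, removes this possibility.

Ribot, Seigal and Zwiernik [6], building on [5], show that pairwise mean independence identifies sufficiently general sources. Our examples show that non-negativity and well-groundedness cannot replace their genericity assumption, even with $(1-o(1))\sqrt n$-wise independence.

The argument of [5, Theorem 5.3] also explains why the construction starts from a Gaussian. If $\mathbf s$ and $\mathbf U\mathbf s$ are both $k$-wise independent and bounded, then the cumulants of orders $3,\dots,k$ must vanish for every source that $\mathbf U$ mixes with another. Our examples are close to truncated Gaussians, and are not sparse in the sense of having much of their mass near zero.

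Perturbing a Gaussian while preserving finitely many marginals is a known idea [14], as is the use of sums of conditional expectation subspaces in problems with known marginals [15]. Theorem 1 needs, in addition, exact product marginals on a polytope, right up to its boundary. The pointwise bound in Lemma 1 supplies this.

We have not found the exact integer threshold. The hypothesis of Theorem 1 is nearly necessary: if $\mathbf s,\mathbf U\mathbf s\in\mathcal S(n,k,R)$ with $R\ge2$ and all means equal, then (10) gives $\Phi_{k-1}(\mathbf U)\le1$, whereas the construction assumes $\Phi_k<1$. The example in Section II shows that the upper bound $\lfloor\sqrt n\rfloor+2$ is attained at $n=4$. We have also not estimated how large $L$ must be, and we make no claims about algorithms, finite samples or noise.

## V. CONCLUSIONS

For noiseless linear mixtures of $n$ non-negative, well-grounded sources of finite non-zero variance, the order of independence needed to guarantee identifiability is $(1+o(1))\sqrt n$. It falls to $(1+o(1))\sqrt{n/(R-1)}$ when every peak-to-mean ratio is at least a fixed prime power $R\ge2$, and Plumbley's test then attains it. Below these thresholds there are bounded sources whose joint distribution is invariant under a mixing matrix other than a permutation, so no method can guarantee their separation.

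## REFERENCES

[1] M. D. Plumbley, "Conditions for nonnegative independent component analysis," *IEEE Signal Processing Letters*, vol. 9, no. 6, pp. 177–180, 2002.

[2] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Processing Letters*, vol. 25, no. 3, pp. 328–332, 2018.

[3] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Transactions on Signal Processing*, vol. 69, 2021.

[4] W. Dorrell, K. Hsu, L. Hollingsworth, J. H. Lee, J. Wu, C. Finn, P. E. Latham, T. Behrens, and J. C. R. Whittington, "Range, not independence, drives modularity in biologically inspired representations," arXiv:2410.06232.

[5] G. Mesters and P. Zwiernik, "Non-independent components analysis," arXiv:2206.13668.

[6] Á. Ribot, A. Seigal, and P. Zwiernik, "Beyond independent component analysis: Identifiability and algorithms," arXiv:2510.07525.

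[7] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997, ch. 4.

[8] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, vol. 19, pp. 293–325, 1948.

[9] R. E. A. C. Paley, "On orthogonal matrices," *Journal of Mathematics and Physics*, vol. 12, pp. 311–320, 1933.

[10] W. D. Wallis, "Construction of strongly regular graphs using affine designs," *Bulletin of the Australian Mathematical Society*, vol. 4, pp. 41–49, 1971.

[11] R. C. Baker, G. Harman, and J. Pintz, "The difference between consecutive primes, II," *Proceedings of the London Mathematical Society*, vol. 83, pp. 532–562, 2001.

[12] G. Harman, "Primes in short intervals," *Mathematische Zeitschrift*, vol. 180, pp. 335–348, 1982.

[13] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997, pp. 1–58.

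[14] B. G. Manjunath and K. R. Parthasarathy, "A note on Gaussian distributions in $\mathbb R^n$," arXiv:1108.1647.

[15] P. J. Bickel, Y. Ritov, and J. A. Wellner, "Efficient estimation of linear functionals of a probability measure P with known marginal distributions," *Annals of Statistics*, vol. 19, pp. 1316–1346, 1991.
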